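\documentclass[10pt,conference]{IEEEtran}

\usepackage{amsmath,amssymb,amsthm}

\newcommand{\A}{\mathcal{A}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\Pol}{\mathcal{P}}
\newcommand{\GF}{\mathrm{GF}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\vect}[1]{\mathbf{#1}}
\newcommand{\x}{\vect{x}}
\newcommand{\y}{\vect{y}}

\theoremstyle{plain} \newtheorem{theorem}{Theorem}
\theoremstyle{plain} \newtheorem{definition}{Definition}
\theoremstyle{remark} \newtheorem{ex}{Example}

\title{Factorization of Positive Joint Probability Mass Functions
into Parity Checks over Groups and Quasigroups}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let an alphabet of $q$ symbols carry a Latin square operation and
possibly other operations, and let a parity check be any expression in
variables and constants. We determine when a fixed list of soft parity
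checks can factorize every strictly positive joint probability mass
function (PMF) of $N\geq2$ variables, and how long the list must be.
Such a list exists if and only if a generalized Euler totient $\varphi$
of the alphabet is nonzero. In that case the shortest list has
$(1+o(1))q^N/\varphi$ checks as $N\to\infty$ with the alphabet fixed.
In particular, a finite group admits the factorization exactly when it
has a faithful irreducible representation. We also show that for every
$q$, sums modulo $q$ with permutations as coefficients attain the exact
length $(q^N-1)/(q-1)$ of the dual Hamming code.
\end{abstract}

\section{Introduction}

A soft decoder marginalizes a product of code constraints and
single-symbol factors \cite{fgsp}. Bayramo\u{g}lu and Y\i lmaz
\cite{source,thesis} showed that one decoder can marginalize every
strictly positive joint PMF on $\GF^N(q)$. Each such PMF is a product of
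$(q^N-1)/(q-1)$ soft parity check interactions (SPCIs), and the checks
are the symbols of the dual Hamming code. They call its decoder a
universal marginalization machine (UMM).

A parity check does not need a field. It can be written over a ring, a
noncommutative group, or any Latin square. We therefore ask which of these
structures admit a UMM, and how its length depends on the structure. To
our knowledge this question has not been considered, although the
extension to other alphabet sizes is proposed in \cite{source}.

We show that a single number $\varphi$, the totient of the alphabet,
answers both parts. For $N\geq2$ a UMM for strictly positive PMFs exists
exactly when $\varphi>0$. For a fixed alphabet its least length is then
asymptotic to $q^N/\varphi$. As in \cite{source}, every code symbol is
required to be a check on the $N$ variables. For example, six symbols
need about $6^N/2$ checks if they form a cyclic group and about $6^N/4$
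if they form the symmetric group $S_3$. The group
$\mathbb{Z}_2\times\mathbb{Z}_2$ alone admits no UMM.

The main difficulty is the upper bound, since the subspaces of different
checks need not be equal or orthogonal, as they are over a field. We
divide alphabets into two kinds. If every check is a weighted sum over a
ring, a hypergraph matching gives a nearly optimal list. For every other
alphabet with $\varphi>0$, independent random checks give one.

Parts of this picture are known. Groups with a faithful irreducible
representation were characterized by Gasch\"utz \cite{gaschutz}, and the
totient of a group appears in \cite{palfy,palcoux}. For modules it counts
generating characters, which are familiar from codes over rings
\cite{wood}. The generation of functions on a module by functions of
few linear forms is studied in \cite{mayr,fkr}. For matrix alphabets our
length is a subspace covering number, whose asymptotics are due to
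Blackburn and Etzion \cite{be}. Our contribution is the sharp asymptotic
length for all alphabets with a Latin square operation, including all
finite groups and rings.

Section II defines checks and the totient. Section III develops the
factorization and ends with the main result, Theorem \ref{main}.
Section IV describes the resulting UMMs and gives an explicit one for
each alphabet size.

\section{Alphabets and Their Totients}

An \emph{alphabet} is a set $\A$ of $q\geq2$ symbols with a product $xy$
whose table is a Latin square, together with any further operations of
finitely many arguments. The product need not be associative.

A \emph{check} is a function $t:\A^N\to\A$ obtained from the variables
and the constants by composing the operations. In algebra it is called a
polynomial operation. The finite set of these functions is denoted by
$\Pol_N$.

The \emph{translations} $x\mapsto xc$ and $x\mapsto cx$ are permutations,
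so their $(q!-1)$-fold iterates are their inverses. Hence the solutions
$x/y$ of $zy=x$ and $y\backslash x$ of $yz=x$ are checks. So is
$d(x,y,z)=(x/(y\backslash y))(y\backslash z)$, which satisfies Mal'cev's
identities
\begin{equation}
d(x,y,y)=x,\qquad d(y,y,z)=z. \label{malcev}
\end{equation}

A \emph{congruence} is an equivalence relation preserved by the
operations, and therefore by all checks. We call it \emph{coarse} if it
is not equality. Translations permute the classes of a congruence
transitively. Thus a coarse congruence has at most $q/2$ classes.

\begin{definition}\textbf{Totient:}
Let $\W$ be the space of functions $f:\A\to\mathbb{R}$ that sum to zero
on every class of every coarse congruence. The totient of $\A$ is
$\varphi=\dim\W$.
\end{definition}

We use the inner product $\langle f,g\rangle=q^{-1}\sum_a f(a)g(a)$ and
fix an orthonormal basis $f_1,\ldots,f_\varphi$ of $\W$. Composition with
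a translation is an isometry of $\W$. The function $\sum_i f_i^2$ does
not depend on the basis, so it is invariant under translations. Hence
\begin{equation}
\sum_{i=1}^{\varphi}f_i(a)^2=\varphi\quad\text{for all }a\in\A.
\label{flat}
\end{equation}

\begin{ex}
Take $\GF(q)$ with addition and the maps $x\mapsto ax$. The checks are
the weighted sums of \cite{source}, up to added constants. The only
coarse congruence has a single class, so $\varphi=q-1$.
\end{ex}

\begin{ex}\label{groups}
Over a group, checks are words such as $x_1cx_2^{-1}x_1$. The classes of
a coarse congruence are the cosets of a normal subgroup $K\neq1$.
Averaging over $K$ acts on an irreducible complex representation $\pi$
as the identity if $K\subseteq\ker\pi$, and as zero otherwise. Therefore
\[
\varphi=\sum_{\pi\text{ faithful irreducible}}(\dim\pi)^2 .
\]
This is Euler's totient for $\mathbb{Z}_q$. It is $4$ for $S_3$ and for
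the quaternion group, $59$ for $A_5$, and $0$ for
$\mathbb{Z}_2\times\mathbb{Z}_2$.
\end{ex}

\section{Factorization of Joint PMFs}

Throughout this section $\A$ is fixed and $D=q^N$.

\subsection{Soft Parity Check Interactions}

\begin{definition}\textbf{Universal List:}
An SPCI is a factor $g(t(\x))$, where $t$ is a check and $g$ is a strictly
positive PMF on $\A$. A list $t_1,\ldots,t_n\in\Pol_N$ is universal if
every strictly positive PMF on $\A^N$ is a normalized product of SPCIs
\begin{equation}
p(\x)=\frac1Z\prod_{i=1}^n g_i(t_i(\x)). \label{factor}
\end{equation}
The least length of such a list is $n_{\A}(N)$, which is $\infty$ if
there is none.
\end{definition}

The Hilbert space of PMFs in \cite{source} is, after taking logarithms,
the space of real functions modulo constants. Thus a list is universal
exactly when the subspaces
\[
\mathcal{V}^{t_i}=\{f\circ t_i: f\in\mathbb{R}^{\A}\}
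\]
span the $D$-dimensional space of all functions on $\A^N$. This gives a
lower bound.

\begin{theorem}\label{lower}
If $\A$ has $C$ coarse congruences, a universal list of length $n$ satisfies
\begin{equation}
n\varphi\geq(1-C2^{-N})q^N. \label{lowereq}
\end{equation}
If $\varphi=0$, then $n_{\A}(N)=\infty$ for every $N\geq2$.
\end{theorem}
\begin{proof}
By the definition of $\W$, its orthogonal complement is spanned by the
functions $f$ that are constant on the classes of some coarse congruence
$\theta$. For such an $f$, the value $f(t(\x))$ depends only on the
$\theta$-classes of $x_1,\ldots,x_N$. For each $\theta$ these functions
lie in one space of dimension at most $(q/2)^N$, whatever $t$ is. Each
check adds at most $\varphi$ further dimensions, which proves
(\ref{lowereq}).

Let $L_N$ be the span of all $\mathcal{V}^t$ with $t\in\Pol_N$. Suppose
that $L_N$ is the full function space for some $N\geq2$. Substituting
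constants shows that $L_2$ is full. So each product $f(x)g(y)$ has the
form $\sum_i h_i(w_i(x,y))$ with $w_i\in\Pol_2$. Substituting checks for
$x$ and $y$ shows that every $L_{N'}$ is closed under multiplication. It
contains the indicators of the events $x_i=a$, so it is full. If
$\varphi=0$, this contradicts (\ref{lowereq}) for large $N'$.
\end{proof}

For upper bounds we need the joint law of a random check at several
points. The following fact is a standard consequence of (\ref{malcev}).

\begin{theorem}\label{fibres}
Let $\y^1,\ldots,\y^k\in\A^b$ with $k\geq2$, and let
\[
\B=\{(u(\y^1),\ldots,u(\y^k)):u\in\Pol_b\}.
\]
A uniform $u\in\Pol_b$ gives a uniform element of $\B$. For each position
$j$ there is a congruence $\theta_j$ such that, when the other entries of
an element of $\B$ are fixed, the possible $j$th entries form a class of
$\theta_j$.
\end{theorem}
\begin{proof}
For $u,u'\in\Pol_b$, right multiplication by $u\backslash u'$ permutes
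$\Pol_b$. It carries the checks having the same tuple as $u$ onto those
having the same tuple as $u'$. This proves uniformity.

The set $\B$ contains the constant tuples and is closed under checks
applied entrywise. Write its elements as $(\vect w,a)$, where $a$ is the
$j$th entry. Put $a\mathrel{\theta_j}a'$ if
$(\vect w,a),(\vect w,a')\in\B$ for some $\vect w$. This relation is
reflexive, symmetric and preserved by the operations. If also
$(\vect w',a)\in\B$, then
\[
(\vect w',a')=d\big((\vect w',a),(\vect w,a),(\vect w,a')\big)\in\B .
\]
Hence $\theta_j$ is transitive, and the entries that complete $\vect w'$
form a whole class.
\end{proof}

Split the variables into disjoint segments $\x_{(1)},\ldots,\x_{(s)}$.
A \emph{chained check} has the form
\begin{equation}
t(\x)=\big(\cdots\big(c\,u_1(\x_{(1)})\big)\,u_2(\x_{(2)})\cdots\big)\,
u_s(\x_{(s)}). \label{chain}
\end{equation}
In a \emph{random} chained check, the constant $c$ and the checks $u_j$
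are independent and uniform. The next identity takes the place of the
orthogonality theorem of \cite{source}.

\begin{theorem}\label{frame}
For a random chained check and $f,g\in\W$,
\begin{equation}
\E\,f(t(\x))g(t(\y))=
\begin{cases}\langle f,g\rangle,&\x=\y,\\0,&\x\neq\y.\end{cases}
\label{two}
\end{equation}
If $\varphi>0$, a list whose subspaces span a space of codimension $r$
can be made universal by adding at most $r$ chained checks with the given
segments.
\end{theorem}
\begin{proof}
The constant $c$ makes $t(\x)$ uniform, which settles $\x=\y$. Otherwise
choose a segment $j$ on which the points differ. Apply Theorem
\ref{fibres} to $\x_{(j)}$ and $\y_{(j)}$. Here $\B$ contains $(x_i,x_i)$
and $(x_i,y_i)$ for some $x_i\neq y_i$, so $\theta_2$ is coarse.

Condition on $c$, on the checks of the other segments, and on
$u_j(\x_{(j)})$. Then $t(\x)$ is fixed and $u_j(\y_{(j)})$ is uniform on
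a class of $\theta_2$. So is $t(\y)$, which is obtained from it by fixed
translations. Hence $g(t(\y))$ has conditional mean zero.

With $f=g=f_1$, (\ref{two}) expresses the indicator of $\x$ as a linear
combination of the functions $f_1\circ t$. Thus any proper subspace can
be enlarged by adding one chained check.
\end{proof}

It remains to find about $D/\varphi$ checks that span $D-o(D)$ dimensions.

\subsection{Affine Alphabets}

We call $\A$ \emph{affine} if it has an abelian group structure and a ring
$R$ of endomorphisms, containing the identity, such that the checks are
exactly the maps $c+r_1x_1+\cdots+r_Nx_N$ with $c\in\A$ and $r_i\in R$.

Independent random checks are wasteful here. Over $\GF(2)$, a sample of
$2^N$ of them misses about a fraction $1/e$ of the parities. As in
\cite{be}, we use a hypergraph matching instead.

We need Kahn's form of the Frankl--R\"odl--Pippenger theorem \cite{kahn}.
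For every $k$ and $\varepsilon>0$ there is a $\delta>0$ with the following
property. Suppose that the edges of a finite hypergraph are nonempty,
have size at most $k$, and carry nonnegative weights of total $w$. Suppose
that the edges through any vertex weigh at most $1$ in total, and those
through any two vertices at most $\delta$. Then there are at least
$(1-\varepsilon)w$ pairwise disjoint edges.

\begin{theorem}\label{affine}
If $\A$ is affine and $\varphi>0$, there are at most $D/\varphi$ checks
whose subspaces span $D-o(D)$ dimensions.
\end{theorem}
\begin{proof}
We may use complex functions. The character group $\widehat{\A}$ is a
right $R$-module under $\chi r=\chi\circ r$. Congruences of $\A$ are the
coset partitions of submodules. A function sums to zero on the cosets of
$K$ exactly when its Fourier coefficients vanish at the characters trivial
on $K$. So $\varphi=|X|$, where $X$ is the set of characters whose kernel
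contains no nonzero submodule.

The common kernel of the subgroup $\chi R$ is the largest submodule in
$\ker\chi$. Hence $\chi\in X$ if and only if $\chi R=\widehat{\A}$. In
particular, the group $\Lambda$ of module automorphisms of
$\widehat{\A}$ permutes $X$.

For $\vect r\in R^N$, the subspace of the check $\sum_i r_ix_i$ contains
the set of characters
\[
e(\vect r)=\{\chi\vect r=(\chi r_1,\ldots,\chi r_N):\chi\in X\}
\subseteq\widehat{\A}^N .
\]
This set is a union of $\Lambda$-orbits. Let $\vect r$ be uniform, and let
$\xi,\xi'\in\widehat{\A}^N$ lie in different orbits. We claim that
\begin{align}
\Pr\{\xi\in e(\vect r)\}&\leq\varphi q^{-N},\label{deg}\\
\Pr\{|e(\vect r)|<\varphi\}&\leq\varphi^22^{-N},\label{small}\\
\Pr\{\xi,\xi'\in e(\vect r)\}&\leq\varphi^2(2q)^{-N}.\label{codeg}
\end{align}
The first bound holds because each $\chi\vect r$ is uniform. The second
holds because $\{r:\chi r=\chi'r\}$ is a proper subgroup of $R$ when
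$\chi\neq\chi'$.

For the third, $\chi\vect r=\xi$ and $\chi'\vect r=\xi'$ force $\chi$ and
$\chi'$ into different orbits. The submodule $(\chi,\chi')R$ of
$\widehat{\A}^2$ projects onto both factors, so its order is a multiple
of $q$. If the order were $q$, it would be the graph of an automorphism
taking $\chi$ to $\chi'$. So the order is at least $2q$. The $N$ pairs
$(\chi r_i,\chi'r_i)$ are independent and uniform on this submodule, and
(\ref{codeg}) follows.

Take the orbits as vertices. Each $\vect r$ with $|e(\vect r)|=\varphi$
contributes weight $D/(\varphi|R|^N)$ to the edge formed by the orbits in
$e(\vect r)$. The weight is at most $1$ at a vertex, at most
$\varphi2^{-N}$ at a pair, and $(1-o(1))D/\varphi$ in total. Kahn's theorem
gives $(1-o(1))D/\varphi$ disjoint sets $e(\vect r)$ of size $\varphi$.
There cannot be more than $D/\varphi$ of them, and distinct characters
are linearly independent.
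\end{proof}

\subsection{Nonaffine Alphabets}

Over $\GF(2)$, a weighted sum takes correlated values on each of the $D^3$
quadruples of points that sum to zero. We show that a nonaffine alphabet
has exponentially fewer correlated quadruples. The last part of the proof
is the classical argument that turns an abelian Mal'cev algebra into a
module; see \cite{fm}.

\begin{theorem}\label{four}
Let $\A$ be nonaffine, let $h\in\W$, and let $u$ be uniform on $\Pol_b$.
At most $2^{q^4}(q^3-1)^b$ quadruples $\y^1,\ldots,\y^4\in\A^b$ satisfy
\[
\E\prod_{l=1}^4h(u(\y^l))\neq0 .
\]
\end{theorem}
\begin{proof}
Apply Theorem \ref{fibres} to such a quadruple. Every $\theta_j$ is
equality, since otherwise the $j$th factor has conditional mean zero. So
any three entries of an element of $\B$ determine the fourth, and
$|\B|\leq q^3$. The tuples $(y^1_i,\ldots,y^4_i)$ belong to $\B$, so at
most $|\B|^b$ quadruples give the same $\B$. As $\A^4$ has $2^{q^4}$
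subsets, it suffices to show that $|\B|=q^3$ makes $\A$ affine.

If $|\B|=q^3$, then $\B$ is the graph of a map $m:\A^3\to\A$ that is
bijective in each argument and satisfies $m(a,a,a)=a$. Since $\B$ is
closed under checks, every check $w$ satisfies
\begin{equation}
w(m(\x,\y,\vect z))=m(w(\x),w(\y),w(\vect z)), \label{commute}
\end{equation}
where $m$ acts entrywise on the left. Fix a symbol $0$, and put
$\alpha(x)=m(x,0,0)$, $\beta(y)=m(0,y,0)$ and
\[
x+y=m(\alpha^{-1}(x),\beta^{-1}(y),0).
\]
This operation is cancellative and has identity $0$. By (\ref{commute}),
a check with $w(\vect0)=0$ commutes with $\alpha$ and $\beta$, and hence
\begin{equation}
w(\x+\y)=w(\x)+w(\y). \label{additive}
\end{equation}

The check $x*y=d(x,0,y)$ also has identity $0$, and (\ref{additive}) gives
\[
(x+x')*(y+y')=(x*y)+(x'*y').
\]
Setting $x'=y=0$ shows that $*$ equals $+$. Setting $x=y'=0$ then gives
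commutativity, and setting $y=0$ gives associativity. So $+$ is an abelian
group operation and is itself a check.

For any check $w$, the check $w-w(\vect0)$ is additive by
(\ref{additive}). It is therefore a sum of one-variable checks fixing $0$.
These form a ring $R$ of endomorphisms, and every map $c+\sum_i r_ix_i$
with $r_i\in R$ is a check. Thus $\A$ is affine.
\end{proof}

The next theorem converts a fourth moment bound into a rank bound. Its
proof follows the resolvent method for the Marchenko--Pastur law
\cite{baizhou}. Four-point conditions play a similar role for random
matrices built from linear codes \cite{xia}. We write $\|\cdot\|$ for the
operator norm and $\|\cdot\|_F$ for the Frobenius norm.

\begin{theorem}\label{rank}
Fix $\varphi\geq1$ and let $D\to\infty$. Let $V$ be a random real
$D\times\varphi$ matrix with columns $v_i$, and let $V'$ be an independent
copy with columns $v_i'$. Suppose that
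\begin{gather}
\|V\|_F^2=\varphi,\qquad \E\,VV^T=(\varphi/D)I,\label{h1}\\
\E\|V^TV-I\|_F^2=o(1),\label{h2}\\
\E(v_i^Tv_i')^4=o(1/D)\quad\text{for each }i.\label{h3}
\end{gather}
Then the columns of $k=\lceil D/\varphi\rceil$ independent copies
$V_1,\ldots,V_k$ span a space of expected codimension $o(D)$.
\end{theorem}
\begin{proof}
Fix $\eta\in(0,1)$ and let $G=(\eta I+\sum_jV_jV_j^T)^{-1}$. Define $G_1$
by omitting $V_1$ from the sum, and $G_{1j}$ by omitting $V_1$ and $V_j$.
These matrices have norm at most $1/\eta$. Put $V=V_1$ and
\begin{gather*}
\Gamma=\E G_1,\qquad H=V^TG_1V,\qquad K=(I+H)^{-1},\\
\kappa=\varphi^{-1}\E\tr K,\qquad\gamma=D^{-1}\tr\Gamma^{-1}.
\end{gather*}
Convexity of the matrix inverse gives
$\Gamma\succeq(\E G_1^{-1})^{-1}\succeq I/2$, because $(k-1)\varphi<D$.
So $\|\Gamma^{-1}\|\leq2$ and $\gamma\leq2$.

\emph{Step 1: Concentration.}
Let $\Sigma_i=\E(v_i\otimes v_i)(v_i\otimes v_i)^T$. Then
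$\|\Sigma_i\|_F^2=\E(v_i^Tv_i')^4$. For any fixed matrix $Y$,
\begin{align*}
\E(v_i^TYv_l')^4&=\tr\big[\Sigma_i(Y\otimes Y)\Sigma_l(Y\otimes Y)^T\big]\\
&\leq\|Y\|^4\|\Sigma_i\|_F\|\Sigma_l\|_F .
\end{align*}
Hence, uniformly in $Y$,
\begin{equation}
\E\|V^TYV'\|_F^4\leq\|Y\|^4\,o(1/D). \label{bilinear}
\end{equation}

Let $S$ be a fixed matrix with $\|S\|\leq2$. For $j\geq2$ the matrix
inversion lemma gives
\[
G_{1j}-G_1=G_{1j}V_j(I+V_j^TG_{1j}V_j)^{-1}V_j^TG_{1j}.
\]
So $\|V^TS(G_1-G_{1j})V\|_F$ is at most
\[
\|V^TSG_{1j}V_j\|_F\,\|V^TG_{1j}V_j\|_F .
\]
The matrices $V$, $V_j$ and $G_{1j}$ are independent. By (\ref{bilinear})
and the Cauchy--Schwarz inequality, this product has mean square $o(1/D)$.

The Efron--Stein inequality \cite{blm} states that a function $F$ of
independent variables has variance at most $\sum_j\E(F-F_j)^2$, whenever
$F_j$ does not depend on the $j$th variable. Applied entrywise and
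conditionally on $V$, it gives
\[
\E\|V^TS(G_1-\Gamma)V\|_F^2\leq k\cdot o(1/D)=o(1).
\]
Take $S=I$ and $S=\Gamma^{-1}$, and use (\ref{h2}). In mean square,
\begin{equation}
H-V^T\Gamma V\to0,\qquad V^T\Gamma^{-1}G_1V\to I. \label{conc}
\end{equation}

\emph{Step 2: Two traces.}
We have $GV=G_1VK$ and $I=\eta G+\sum_jGV_jV_j^T$. By symmetry,
\begin{equation}
I=\eta\,\E G+k\,\E[G_1VKV^T]. \label{resolvent}
\end{equation}
Since $HK=I-K$, taking the trace gives
$D=\eta\,\E\tr G+k\varphi(1-\kappa)$. The codimension of the span is at
most $\eta\tr G$, and $k\varphi\geq D$. So the expected codimension is at
most $\kappa D$.

Next multiply (\ref{resolvent}) by $\Gamma^{-1}$ and take the trace. Using
$\E G\preceq\Gamma$, $\|K\|\leq1$, $k\varphi/D\to1$ and (\ref{conc}), we get
\begin{equation}
\gamma\leq\eta+\kappa+o(1). \label{ineq1}
\end{equation}

\emph{Step 3: A reverse inequality.}
Let $T=[\,I\ \ V^T\Gamma^{1/2}\,]$. Its right inverse of least Frobenius
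norm is $T^T(TT^T)^{-1}$, whose squared norm is $\tr(I+V^T\Gamma V)^{-1}$.
For any $\lambda\in[0,1]$, stacking $I-\lambda V^TV$ over
$\lambda\Gamma^{-1/2}V$ gives another right inverse. Therefore
\begin{multline*}
\tr(I+V^T\Gamma V)^{-1}\\
\leq\|I-\lambda V^TV\|_F^2+\lambda^2\tr V^T\Gamma^{-1}V .
\end{multline*}
The map $H\mapsto(I+H)^{-1}$ is $1$-Lipschitz in $\|\cdot\|_F$ on positive
semidefinite matrices. Taking expectations and using (\ref{h1}),
(\ref{h2}) and (\ref{conc}) gives
$\kappa\leq(1-\lambda)^2+\lambda^2\gamma+o(1)$, uniformly in $\lambda$.
With $\lambda=1/(1+\gamma)$,
\begin{equation}
\kappa\leq\frac{\gamma}{1+\gamma}+o(1). \label{ineq2}
\end{equation}

By (\ref{ineq1}) and (\ref{ineq2}), $\gamma^2/(1+\gamma)\leq\eta+o(1)$.
As $\gamma\leq2$, it follows that
$\kappa\leq\gamma+o(1)\leq\sqrt{3\eta}+o(1)$. The codimension does not
depend on $\eta$, which was arbitrary.
\end{proof}

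We now verify these hypotheses for chained checks. Fix $b\geq q^2$ so
large that
\begin{equation}
\varphi^8\,2^{q^4}(1-q^{-3})^b\leq1/2. \label{chooseb}
\end{equation}
For $N\geq b$, use $s=\lfloor N/b\rfloor$ segments, each with between $b$
and $2b$ variables.

\begin{theorem}\label{nonaffine}
If $\A$ is nonaffine and $\varphi>0$, the subspaces of
$\lceil D/\varphi\rceil$ independent random chained checks with these
segments span a space of expected codimension $o(D)$.
\end{theorem}
\begin{proof}
Let $V$ have the entry $D^{-1/2}f_i(t(\x))$ in row $\x$ and column $i$.
Its columns lie in $\mathcal{V}^t$. Condition (\ref{h1}) follows from
(\ref{flat}) and (\ref{two}).

An entry of $V^TV-I$ is $D^{-1}\sum_{\x}F(t(\x))$, where
$F=f_if_l-\langle f_i,f_l\rangle$ has mean zero. Its mean square is the
average of $\E F(t(\x))F(t(\y))$ over all $\x,\y$. Suppose that within
some segment the coordinate pairs of $\x$ and $\y$ take all $q^2$ values.
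Then $\B=\A^2$ for that segment. The conditioning in the proof of Theorem
\ref{frame} makes $t(\y)$ uniform, so the term vanishes. The remaining
pairs $(\x,\y)$ form a fraction at most $(1-q^{-2q^2})^s=o(1)$. This proves
(\ref{h2}).

For (\ref{h3}), define isometries $\rho(a)$ of $\W$ by
$(\rho(a)f)(z)=f(za)$. Then (\ref{chain}) gives
\[
f(t(\x))=\big[\rho(u_1(\x_{(1)}))\cdots\rho(u_s(\x_{(s)}))f\big](c).
\]
Let $t'$ be an independent check with data $c',u_j'$. If segment $j$ has
$b_j$ variables, put
\[
M_j=q^{-b_j}\sum_{\y\in\A^{b_j}}\rho(u_j(\y))\otimes\rho(u_j'(\y)).
\]
These operators are independent. Averaging one segment at a time gives
\[
v_i^Tv_i'=\big[M_1\cdots M_s(f_i\otimes f_i)\big](c,c').
\]
A function on $\A^2$ with mean square one is bounded by $q$. Hence
$|v_i^Tv_i'|\leq q\prod_j\|M_j\|$.

A matrix entry of $\rho(a)$ is $q^{-1}\sum_zf_i(z)f_l(za)$. As a function
of $a$, it belongs to $\W$ and is bounded by $1$. So each of the
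$\varphi^4$ entries of $M_j$ has the form
$q^{-b_j}\sum_{\y}h(u_j(\y))h'(u_j'(\y))$ for two such functions $h,h'$.
Its fourth moment is
\[
q^{-4b_j}\sum_{\y^1,\ldots,\y^4}
\E\prod_{l=1}^4h(u_j(\y^l))\;\E\prod_{l=1}^4h'(u_j'(\y^l)).
\]
By Theorem \ref{four} this is at most $2^{q^4}(1-q^{-3})^{b_j}q^{-b_j}$.
Also $\|M_j\|^4\leq\|M_j\|_F^4$, which is at most $\varphi^4$ times the sum
of the fourth powers of the entries. So (\ref{chooseb}) gives
$\E\|M_j\|^4\leq q^{-b_j}/2$, and
\[
\E(v_i^Tv_i')^4\leq q^4\,2^{-s}/D=o(1/D).
\]
Theorem \ref{rank} now applies.
\end{proof}

\subsection{The Number of Interactions}

The two cases together give the main result.

\begin{theorem}\label{main}
Let $\A$ be a finite alphabet with a Latin square operation, $q\geq2$
symbols and totient $\varphi$. If $\varphi=0$, there is no universal list
for any $N\geq2$. If $\varphi>0$, there is one for every $N$, and
\begin{equation}
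n_{\A}(N)=(1+o(1))\frac{q^N}{\varphi}\qquad(N\to\infty). \label{mainlaw}
\end{equation}
This asymptotic length is attained by checks that each have a $q$-state
trellis. The sections of the trellis read disjoint sets of variables,
whose sizes are bounded in terms of $\A$ alone.
\end{theorem}
\begin{proof}
Theorem \ref{lower} gives the first claim and the lower bound. Theorem
\ref{frame}, applied to the empty list, gives existence. By Theorem
\ref{affine} or \ref{nonaffine}, some list of at most
$\lceil D/\varphi\rceil$ checks leaves codimension $o(D)$. Theorem
\ref{frame} completes it with $o(D)$ further checks. The trellis states
are the partial sums in the affine case and the partial products of
(\ref{chain}) otherwise.
\end{proof}

By Example \ref{groups}, a finite group admits the factorization for
$N\geq2$ exactly when it has a faithful irreducible representation.

\begin{ex}\label{matrices}
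Let $\A$ be the $k\times l$ matrices over a finite field $\mathbb{F}$,
where $l\leq k$, with addition and left multiplication by $k\times k$
matrices. Up to a constant, a check is given by a $k\times kN$ matrix. A
character of $\A^N$ is given by an $l\times kN$ matrix. The subspace of a
check is spanned by the characters whose rows lie in the row space of the
check. Hence $n_{\A}(N)$ is the least number of $k$-dimensional subspaces
of $\mathbb{F}^{kN}$ that cover all $l$-dimensional subspaces. Here
(\ref{mainlaw}) agrees with \cite{be}.
\end{ex}

\section{Universal Marginalization Machines}

A universal list gives a UMM as in \cite{source}. Take the code with words
$(\x,t_1(\x),\ldots,t_n(\x))$. Apply uniform inputs to its first $N$
symbols and the PMFs $g_i$ of (\ref{factor}) to the others. The a
posteriori law of $\x$ is then $p$, so an exact soft decoder returns the
marginals of $p$. The code need not be linear or a group code. With the
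checks of Theorem \ref{main}, the forward--backward algorithm \cite{fgsp}
computes all messages at a check node in $O(N)$ operations for fixed $\A$.

We always have $\varphi\leq q-1$, with equality exactly when the only
coarse congruence has a single class. So these are the alphabets whose
UMMs are asymptotically as short as the dual Hamming code. The following
construction attains that length exactly for every $q$, and thereby gives
the extension to other alphabet sizes proposed in \cite{source}.

\begin{theorem}\label{every}
For any $q\geq2$, let $\mathcal{C}$ consist of the following $q$ maps on
$\mathbb{Z}_q$: the zero map, the identity, and the transpositions
$(k,k+1)$ for $1\leq k\leq q-2$. Then the $(q^N-1)/(q-1)$ checks
\[
x_i+\sum_{j>i}\sigma_j(x_j),\qquad1\leq i\leq N,\quad\sigma_j\in\mathcal{C},
\]
form a universal list, and the PMFs $g_i$ in (\ref{factor}) are unique.
No alphabet of size $q$ has a shorter universal list.
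\end{theorem}
\begin{proof}
Let $\chi(a)=\zeta^a$, where $\zeta^q=1$ and $\zeta\neq1$. For
$\sigma=(k,k+1)$,
\[
\chi\circ\sigma-\chi=(\zeta^{k+1}-\zeta^k)(\delta_k-\delta_{k+1}),
\]
where $\delta_k$ is the indicator of $k$. These differences span the
functions that have sum zero and vanish at $0$. The function $\chi$ has
sum zero and does not vanish at $0$, while the zero map gives the constant
$1$. So the functions $\chi\circ\sigma$ with $\sigma\in\mathcal{C}$ form a
basis of all complex functions on $\mathbb{Z}_q$.

Applying $\chi$ to the listed checks gives the products
$\chi(x_i)\prod_{j>i}\chi(\sigma_j(x_j))$. For fixed $i$ and $\chi$ they
span all functions $\chi(x_i)F(x_{i+1},\ldots,x_N)$. Every nontrivial
character of $\mathbb{Z}_q^N$ has this form, so the list is universal.

Modulo constants, the whole space has dimension $q^N-1$ and any check
contributes at most $q-1$. This proves minimality and shows that the sum
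of the subspaces is direct modulo constants. Each listed check is onto,
so each $\log g_i$ is determined up to a constant. Normalization then
determines $g_i$.
\end{proof}

Unlike the decomposition in \cite{source}, a decomposition of this length
cannot always be orthogonal. For $N=2$, orthogonality would make the $q+1$
checks pairwise independent under the uniform law. Any two would then take
each pair of values exactly once, which gives $q-1$ mutually orthogonal
Latin squares. By Tarry's classical theorem, not even two exist for $q=6$.

\section{Conclusion and Future Directions}

For every finite alphabet with a Latin square operation, the totient
decides whether strictly positive joint PMFs of two or more variables
factorize into soft parity checks. When they do, it also gives the
asymptotic length of the shortest universal list.

We have not determined $n_{\A}(N)$ exactly in general. By Example
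\ref{matrices}, that would include exact subspace covering numbers, but the
case of groups may be more tractable. Our lists for nonaffine alphabets
are random, and explicit ones would be useful. It also remains to treat
alphabets that have no Latin square operation, such as semigroups and
lattices.

\end{document}
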